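\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\it Definition}
\newtheorem{example}{\bf Example}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\Ens}{\boldsymbol{\mathcal{G}}}
\newcommand{\R}{\boldsymbol{R}_1}
\newcommand{\Cd}{\boldsymbol{C}_{d1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Short Proof of the Distributed Capacity Theorem for a Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users of a distributed multiple access system pick their channel codes from finite ensembles and do not announce their choices. The receiver must either recover the message it wants or declare a collision. For memoryless channels with finite alphabets and i.i.d.\ random codebooks, Tang, Heydaryan and Luo characterized, up to closure, the largest region of code choices on which a given user can be decoded. A short, self-contained proof of their theorem is presented. Achievability, collision reporting and the converse all follow from one posterior distribution, which is analyzed with two first-moment bounds and the law of large numbers. When the desired user has positive rate, the proof gives a strong converse for these random codes. It also covers an interfering user and yields an error bound at finite codeword length.
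\end{abstract}

\section{Introduction}

The classical multiple access coding theorem presumes that the transmitters and the receiver have agreed on the codes in use. In a packet network with bursty traffic, there is often no time for such an agreement. Each transmitter selects a code on its own. The receiver must infer from the channel output which code its user selected, whether the message can be decoded, and which other signals are worth decoding along with it.

A coding theory for this setting was developed in \cite{Luo12}\cite{Wang12}\cite{Luo15}. Building on it, Tang, Heydaryan and Luo defined and characterized the distributed capacity of a multiple access channel \cite[Theorem 2]{THL}. They take achievability from \cite{Luo15}. Their converse asserts that a suitable set of users can be decoded with the remaining signals acting as memoryless noise. This assertion needs a proof, because the receiver knows the interfering codebooks (see Example \ref{ex}). A complete converse, for codes known to the receiver, had been given by Bandemer, El Gamal and Kim \cite{BEK}, extending Gaussian results of \cite{MK}\cite{BET}. They identify a maximal decodable set of messages, prove that the signal remaining after their recovery is essentially i.i.d., and apply Fano's inequality. The simplest complete proof known to us therefore joins two unrelated arguments: that converse, and the achievability analysis of \cite{Luo15} for unknown codes. Direct analysis of the optimal decoder was set aside in \cite{BEK} as cumbersome. It was carried out for two users in \cite{HM}, using type class enumeration to obtain error exponents.

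In this paper, we prove \cite[Theorem 2]{THL} in full from one estimate. We split the posterior distribution of the messages and codes according to the set $A$ of users on which a candidate is correct. We show that only the minimizers of
\[
\textstyle F(A)=\sum_{k\in A}r_k+H(Y|X_A)
\]
carry appreciable mass. If all minimizers contain user $1$, the true message of that user has posterior probability near one, which gives achievability. If none does, that probability is near zero, which gives the converse. Unknown codes cost only a constant factor, and undetected errors are bounded by Bayes' rule alone. The proof needs no typical sets, no packing or covering lemma, no evaluation of a block entropy, and no separate decoders for different user subsets.

The individual devices are known. Thresholding the posterior is Forney's erasure rule \cite{Forney}. Averaging over unsent codewords in the normalizing sum of a posterior is used in \cite{YAG}. Our lower bound on that sum is a change of measure in the spirit of the planting trick \cite{ACO}, which is combined with first-moment bounds in planted inference problems such as \cite{MNSSZ}. The step from a small posterior to a converse is that of Verd\'u and Han \cite{VH}. Decodable sets were described by set function minimization in \cite{MK}, and Lemma \ref{lem:min} below is a variant of the equivalence between the two forms of the rate region in \cite{BEK}. Our contribution is Lemma \ref{lem:post} and the derivation of both halves of the theorem from it.

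\section{Multiple Access with Single User Decoding}
\label{sec:main}

We use the model of \cite{THL}. There are $K$ users and a memoryless channel $P(y|x_1,\dots,x_K)$ with finite alphabets. For $A\subseteq\{1,\dots,K\}$, we write $\bar A$ for the complement, and a subscript $A$ selects the entries of the users in $A$. Logarithms are natural.

A code of user $k$ is a pair $g_k=(r_{g_k},P_{g_k})$ of a rate $r_{g_k}\ge0$ and an input distribution. The vectors $\g=(g_1,\dots,g_K)$ form the code space. User $k$ holds an ensemble $\mathcal{G}_k$ of $M$ codes, and $\Ens=\mathcal{G}_1\times\dots\times\mathcal{G}_K$. At codeword length $N$, code $g_k$ has $m_{g_k}=\lfloor e^{Nr_{g_k}}\rfloor$ codewords, with symbols drawn from $P_{g_k}$. The draws are independent across positions, messages, codes and users. All error probabilities are averaged over these draws.

Each user chooses a code $g_k\in\mathcal{G}_k$ and sends the codeword of a message $w_k$. The receiver knows the channel and all codebooks, but neither $\g$ nor $\w$. From the output $Y^N$ it produces a decision $\hat u$, which is either a message and code pair for user $1$ or ``collision''. Given an operation region $\R$ in the code space, the error probability for $\g\in\R$ is
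\[
P_e^{(N)}(\g)=\max_{\w}\Prob\{\hat u\ne(w_1,g_1)\mid\w,\g\},
\]
and for $\g\notin\R$ it is
\[
P_e^{(N)}(\g)=\max_{\w}\Prob\{\hat u\notin\{(w_1,g_1),\text{collision}\}\mid\w,\g\}.
\]
This is the criterion \cite[Equation (1)]{THL}, under which the capacity theorem is stated there.

\begin{definition}
A region $\R$ is asymptotically achievable for user $1$ if, for every finite $M$ and every $\Ens$ with $M$ codes per user, some sequence of decoders has $P_e^{(N)}(\g)\to0$ for all $\g\in\Ens$.
\end{definition}

Put $r_{\g}(A)=\sum_{k\in A}r_{g_k}$. Let $I_{\g}$ and $H_{\g}$ refer to the single-letter law $P(y|x_1,\dots,x_K)\prod_kP_{g_k}(x_k)$.

\begin{theorem}[{\cite[Theorem 2]{THL}}]\label{thm:main}
In the above model, let $\Cd$ be the set of $\g$ with the following property: every $S\subseteq\{1,\dots,K\}$ with $1\in S$ has a subset $\tilde S$ with $1\in\tilde S$ and
\begin{equation}\label{eq:region}
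r_{\g}(\tilde S)<I_{\g}(X_{\tilde S};Y|X_{\bar S}).
\end{equation}
Then $\Cd$ is asymptotically achievable for user $1$, and every region asymptotically achievable for user $1$ lies in the closure of $\Cd$.
\end{theorem}

Appendix \ref{app:main} contains the whole proof. It is organized around the set function
\begin{equation}\label{eq:F}
F_{\g}(A)=r_{\g}(A)+H_{\g}(Y|X_A).
\end{equation}
A \emph{minimizer} is a set $A\subseteq\{1,\dots,K\}$, possibly empty, at which $F_{\g}$ is smallest. The proof also establishes the following strong converse.

\begin{corollary}\label{cor:strong}
In the above model, suppose that $r_{g_1}>0$ and that $\g$ lies outside the closure of $\Cd$. With independent uniform messages, the probability of recovering $w_1$ tends to zero for every sequence of decoders, even if they are told $\g$.
\end{corollary}

\begin{example}\label{ex}
Let $Y=X_1\oplus X_2$, with uniform binary inputs and positive rates $r_1,r_2$. The values of $F_{\g}$ at $\emptyset,\{1\},\{2\},\{1,2\}$ are
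\[
\log2,\quad r_1+\log2,\quad r_2+\log2,\quad r_1+r_2 .
\]
If $r_1+r_2>\log2$, the only minimizer is $\emptyset$, and user $1$ cannot be decoded. If $r_1+r_2<\log2$, the only minimizer is $\{1,2\}$, and user $1$ can be decoded although $r_1>I(X_1;Y)=0$. Thus decodability of a set $\tilde S$ does not by itself bound its rate by $I(X_{\tilde S};Y|X_{\bar S})$. A converse based on Fano's inequality has to account for the structure of the interfering codebooks.
\end{example}

\section{Interfering User and Compound Channel}
\label{sec:int}

As in \cite[Section III]{THL}, now let the channel $P(y|x_1,\dots,x_K;g_0)$ depend on an option $g_0$, taken from a set with at least two elements. An interfering user with no message chooses $g_0$ from an ensemble $\mathcal{G}_0$ of $M$ options. The receiver knows the $M$ channels but not the choice. The vector $\g$ now includes $g_0$, and $I_{\g}$ and $H_{\g}$ are computed for the channel that $g_0$ selects.

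\begin{theorem}\label{thm:int}
Theorem \ref{thm:main} holds in this model, with the closure taken at fixed $g_0$.
\end{theorem}

This is the single user case of \cite[Theorem 3]{THL}, which is stated there without proof. We prove it in Appendix \ref{app:int}.

\section{Performance with a Finite Codeword Length}
\label{sec:fin}

We return to the model of Section \ref{sec:main}. The two first-moment bounds behind Theorem \ref{thm:main} hold at every $N$, so they also give an explicit error bound. Let $P_{\g}(y|x_A)$ be the channel averaged over independent inputs $X_k\sim P_{g_k}$, $k\notin A$. With a single-letter expectation, define
\begin{align*}
\psi_{A,D}(\lambda)&=\lambda\,[r_{\g}(A)-r_{\g}(D)]\\
&\quad-\log\E_{\g}\left[\left(\frac{P_{\g}(Y|X_A)}{P_{\g}(Y|X_D)}\right)^{\lambda}\right],\\
\eta_{\g}(A)&=\max_{D\subseteq\{1,\dots,K\}}\ \sup_{\lambda>0}\frac{\psi_{A,D}(\lambda)}{1+2\lambda}.
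\end{align*}

\begin{theorem}\label{thm:fin}
For all $N$, $\Ens$, $\R$ and $0<\delta\le1/2$, there is a decoder with $P_e^{(N)}(\g)\le M^K\delta$ for all $\g\in\Ens\setminus\R$, and
\[
P_e^{(N)}(\g)\le\frac{(2M)^{K/2}}{\delta}\sum_{A\not\ni1}e^{-N\eta_{\g}(A)}
\]
for all $\g\in\Ens\cap\R$. If $\g\in\Cd$, every $\eta_{\g}(A)$ in this sum is positive.
\end{theorem}

The proof is in Appendix \ref{app:fin}. This bound is a by-product, and we do not claim that it matches the bound of \cite[Theorem 4]{THL}.

\appendix

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:strong}}
\label{app:main}

We drop the subscript $\g$ from $F$, $r$ and $I$.

\begin{lemma}\label{lem:min}
$\g\in\Cd$ if and only if every minimizer contains user $1$.
\end{lemma}

\begin{IEEEproof}
For disjoint $A$ and $T$,
\[
F(A\cup T)-F(A)=r(T)-I(X_T;Y|X_A).
\]
If $\g\in\Cd$ and $1\notin A$, then (\ref{eq:region}) with $S=\bar A$ gives $F(A\cup\tilde S)<F(A)$. So $A$ is not a minimizer.

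Conversely, suppose that every minimizer contains $1$, and let $D$ be one of them. Given $S\ni1$, put $\tilde S=S\cap D$, which contains $1$. The set $D\setminus S$ omits $1$, so $F(D)<F(D\setminus S)$. Hence
\[
r(\tilde S)<I(X_{\tilde S};Y|X_{D\setminus S})\le I(X_{\tilde S};Y|X_{\bar S}).
\]
The last step holds because the inputs are independent, so that $I(X_T;Y|X_A)=I(X_T;Y,X_A)$ is nondecreasing in $A\subseteq\bar T$.
\end{IEEEproof}

\medskip\noindent\emph{The posterior.}
Fix $\Ens$. A \emph{label} of user $k$ is a pair $u_k=(w_k,h_k)$, where $h_k\in\mathcal{G}_k$ and $w_k$ is a message of that code. For a label vector $u$, let $c(u_A)$ be the codewords of the users in $A$, and let $\mu(u_A)=\prod_{k\in A}m_{h_k}^{-1}$. The weights $\mu(u_k)$ sum to $1$ over one code and to $M$ over an ensemble. Extend $P(\cdot|\cdot)$ to blocks memorylessly. Do the same for $P_{\g}(\cdot|x_A)$, the channel averaged over independent inputs $X_k\sim P_{g_k}$, $k\notin A$. For an output block $y$, put
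\begin{equation}\label{eq:Z}
Z(y)=\sum_u\mu(u)P(y|c(u)),\qquad Z=Z(Y^N).
\end{equation}
Consider the prior $M^{-K}\mu(u)$, under which the codes are uniform and the messages are uniform given the codes. Given the codebooks and $Y^N$, the posterior probability of $u$ is $\mu(u)P(Y^N|c(u))/Z$. Let $\pi$ be its marginal on the labels of user $1$.

Now fix $\g\in\Ens$. Let $\Prob_{\g}$ and $\E_{\g}$ refer to transmission with codes $\g$ and independent uniform messages, and let $U$ be the transmitted label vector. Let $Z_A$ be the part of the sum $Z$ over those $u$ with $\{k:u_k=U_k\}=A$. Then
\begin{equation}\label{eq:split}
\pi(U_1)=\sum_{A\ni1}\frac{Z_A}{Z},\qquad
1-\pi(U_1)=\sum_{A\not\ni1}\frac{Z_A}{Z}.
\end{equation}

\begin{lemma}\label{lem:post}
If $A$ is not a minimizer, then $NZ_A/Z\to0$ in $\Prob_{\g}$-probability.
\end{lemma}

\begin{IEEEproof}
For each user set $B$, put
\[
V_B=\mu(U_B)\,P_{\g}(Y^N|c(U_B)).
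\]
Both $V_B$ and $Z$ are almost surely positive. Take a minimizer $D$ and write
\begin{equation}\label{eq:three}
\frac{Z_A}{Z}=\frac{Z_A}{V_A}\cdot\frac{V_A}{V_D}\cdot\frac{V_D}{Z}.
\end{equation}

For the first factor, condition on $U$ and take a vector $u$ counted in $Z_A$. The codewords $c(u_{\bar A})$ were not sent, so they are independent of $(c(U),Y^N)$. Given $c(u)$, the output therefore has law $P_{\g}(\cdot|c(U_A))$, and
\[
\E_{\g}\left[\frac{P(Y^N|c(u))}{P_{\g}(Y^N|c(U_A))}\,\middle|\,U,c(u)\right]\le\sum_yP(y|c(u))=1.
\]
In $Z_A/V_A$ this ratio has weight $\mu(u_{\bar A})$. Summing the weights gives
\begin{equation}\label{eq:first}
\E_{\g}[Z_A/V_A]\le M^K.
\end{equation}

For the third factor, condition instead on all codebooks. The probability of $\{U_D=u_D,\,Y^N=y\}$ is then a sum of some of the terms in (\ref{eq:Z}), so it is at most $Z(y)$. With $u_D$ ranging over the labels of the codes $\g_D$, it follows that
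\begin{equation}\label{eq:third}
\E_{\g}\left[\frac{V_D}{Z}\,\middle|\,c\right]\le\sum_{u_D}\sum_y\mu(u_D)P_{\g}(y|c(u_D))=1.
\end{equation}

For the middle factor, note that without any conditioning the $N$ transmitted input and output tuples are i.i.d. The law of large numbers gives $-\frac1N\log V_B\to F(B)$ in probability for each $B$. With $\Delta=F(A)-F(D)>0$, we get $V_A/V_D\le e^{-N\Delta/2}$ with probability tending to one.

By Markov's inequality, both outer factors are at most $N$ except with probability at most $(M^K+1)/N$. Hence $Z_A/Z\le N^2e^{-N\Delta/2}$ with probability tending to one.
\end{IEEEproof}

\medskip\noindent\emph{Achievability.}
Let $N\ge2$ and $\delta=1/N$. The decoder outputs the label $v$ of user $1$ with $\pi(v)>1-\delta$, of which there is at most one. If there is none, it reports collision. Permuting the messages within each code preserves the law of the codebooks and commutes with this rule. The error probabilities are therefore the same for all $\w$, and may be computed under $\Prob_{\g}$.

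Under the prior $M^{-K}\mu$, any label that is output has posterior probability less than $\delta$ of being wrong. Each $\g\in\Ens$ has prior probability $M^{-K}$, so
\begin{equation}\label{eq:wrong}
\Prob_{\g}\{\text{a wrong label is output}\}\le M^K\delta .
\end{equation}
This tends to zero, which settles $\g\notin\Cd$. If $\g\in\Cd$, then by Lemma \ref{lem:min} no set $A\not\ni1$ is a minimizer. Lemma \ref{lem:post} and (\ref{eq:split}) give $N(1-\pi(U_1))\to0$ in probability, so the decoder outputs $U_1$ with probability tending to one.

\medskip\noindent\emph{Converse.}
Let $\g$ lie outside the closure of $\Cd$. We show that no achievable region contains $\g$.

Suppose first that $r_{g_1}>0$. Lowering $r_{g_1}$ by a small $\epsilon>0$ lowers $F$ by $\epsilon$ on the sets containing $1$ and leaves it unchanged on the others. If some minimizer contained $1$, all minimizers would contain $1$ after this change, and Lemma \ref{lem:min} would put $\g$ in the closure of $\Cd$. Hence no minimizer contains $1$.

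Take $M=1$ and $\Ens=\{\g\}$, so that $\pi$ is the true posterior under $\Prob_{\g}$. Given the codebooks, $Y^N$ and any randomness of the decoder, an output label $\hat u$ is correct with probability $\pi(\hat u)$. The event $\{\hat u=U_1,\ \pi(U_1)\le1/N\}$ thus has probability at most $1/N$. For every decoder,
\[
\Prob_{\g}\{\hat u=U_1\}\le\frac1N+\Prob_{\g}\{N\pi(U_1)>1\}\to0
\]
by Lemma \ref{lem:post} and (\ref{eq:split}). So $\g$ lies in no achievable region. This also proves Corollary \ref{cor:strong}, since unused codebooks are merely independent randomness to a decoder that is told $\g$.

It remains to treat $r_{g_1}=0$. We claim that the channel then ignores $x_1$. Otherwise, choose letters with
\[
P(y|a,x_2,\dots,x_K)\ne P(y|a',x_2,\dots,x_K).
\]
Replace each $P_{g_k}$ by $(1-t)P_{g_k}+tQ_k$, where $Q_1$ is uniform on $\{a,a'\}$ and $Q_k$ is the point mass at $x_k$ for $k\ge2$. The difference $\Prob\{Y=y|X_1=a\}-\Prob\{Y=y|X_1=a'\}$ is a polynomial in $t$ that is nonzero at $t=1$, hence nonzero for all small $t>0$. For those $t$ and all $S\ni1$,
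\[
r_{g_1}=0<I(X_1;Y)\le I(X_1;Y|X_{\bar S}).
\]
This is (\ref{eq:region}) with $\tilde S=\{1\}$, and it puts $\g$ in the closure of $\Cd$. The contradiction proves the claim.

Now let $\g'$ differ from $\g$ only in the code of user $1$, take an ensemble with $M=2$ containing both, and let every user send message $1$. The codebooks and the output have the same joint law under $\g$ and $\g'$. If $\g$ belonged to an achievable region, the decoder would output $(1,g_1)$ with probability tending to one under both. Under $\g'$ that output is an error, whether or not $\g'$ is in the region. This completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:int}}
\label{app:int}

\begin{IEEEproof}
Give each label vector an extra entry $u_0\in\mathcal{G}_0$ of weight one, and use $P(y|c(u);u_0)$ in (\ref{eq:Z}). The prior becomes $M^{-K-1}\mu$. User sets still consist of regular users, so $u_0$ is unrestricted in $Z_A$.

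The proof of (\ref{eq:first}) used only that a candidate's likelihood sums to one over $y$, which is true for every $u_0$. The proof of (\ref{eq:third}) used only that the true probabilities are partial sums of $Z(y)$, which remains true. Thus (\ref{eq:third}) is unchanged, and (\ref{eq:first}) and (\ref{eq:wrong}) hold with $M^{K+1}$ in place of $M^K$. The rest of Appendix \ref{app:main} applies to the channel selected by $g_0$, and none of its perturbations changes $g_0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:fin}}
\label{app:fin}

\begin{IEEEproof}
Use the decoder of Appendix \ref{app:main} with the given $\delta$. The first bound is (\ref{eq:wrong}).

For the second, note that (\ref{eq:three})--(\ref{eq:third}) hold for all sets $A$ and $D$. Let $\lambda>0$ and $s=\lambda/(1+2\lambda)<1/2$. Since $Z_A/Z\le(Z_A/Z)^s$, H\"older's inequality with exponents $1/s$, $1/(1-2s)$, $1/s$ gives
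\begin{align*}
\E_{\g}[Z_A/Z]&\le M^{Ks}\left(\E_{\g}[(V_A/V_D)^\lambda]\right)^{1-2s}\\
&\le(2M)^{Ks}\exp\left(-\frac{N\psi_{A,D}(\lambda)}{1+2\lambda}\right).
\end{align*}
The second line uses independence across the $N$ positions and $e^{Nr}/2\le\lfloor e^{Nr}\rfloor\le e^{Nr}$ for $r\ge0$. Optimize over $D$ and $\lambda$, and sum over $A\not\ni1$. By (\ref{eq:split}), Markov's inequality for the event $\{1-\pi(U_1)\ge\delta\}$ yields the stated bound.

Finally, $\psi_{A,D}(0)=0$ and $\psi_{A,D}'(0)=F(A)-F(D)$. If $\g\in\Cd$, $1\notin A$ and $D$ is a minimizer, this derivative is positive by Lemma \ref{lem:min}. Hence $\eta_{\g}(A)>0$.
\end{IEEEproof}

\end{document}
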